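# On the Bail-Out Dividend Problem for a Large Group: Second-Order Value and a Corrected Index Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted bail-out dividend problem for a group of independent business lines whose dividend rates are bounded individually and in total. There are $n$ lines of each of finitely many types, each driven by a spectrally negative Lévy process with finite mean and a nonzero Gaussian part. The bounds exceed the positive mean incomes, the common bound is binding, and the group starts in the stationary state of its Lagrangian relaxation. We prove that the optimal value is $n\bar v-C^*+o(1)$, where $C^*>0$ is the value of a linear-quadratic problem whose coefficients are written in terms of scale functions. We construct a corrected index strategy whose loss, summed over all lines, tends to zero. The total loss of Whittle's index strategy also converges, and we give a necessary and sufficient condition for its limit to be zero.

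## 1 Introduction

In the bail-out dividend problem, shareholders collect dividends and must cover every deficit at a proportional cost. Avram et al. [1] solved it for a spectrally negative Lévy surplus. Pérez, Yamazaki and Yu [2] bounded the dividend rate and proved that a refraction-reflection strategy is optimal. Noba [3] extended their result to two-sided jumps.

We consider a bound on the dividends of a whole group. Each line has its own surplus and is bailed out separately, but the lines compete for a common payout capacity. The problem then has one dimension per line. Work on several lines has largely concerned two collaborating companies; see [4, 5].

Our starting point is the pair of functions $g,h$ used in [2] to locate the optimal threshold. The ratio $-g/h$ is the index of a line in the sense of Whittle [6]. (See [7] for such ratio formulas and [8] for a related inventory model.) The function $h$ has a second role: as the discount rate varies, it is the transfer function describing how a withheld dividend is paid out later. These two facts determine the value of the group up to an error that tends to zero, although the value itself is of order $n$.

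Weber and Weiss [9] showed that, for $N$ finite-state restless bandits satisfying a global attractor condition, Whittle's rule loses $o(N)$ in total. The loss is exponentially small under further non-degeneracy and stability conditions [10], because fluctuations are then absorbed by a macroscopic set of indifferent arms. No such set exists in our model. For other policies, the known total losses include $O(\sqrt N)$ for fully heterogeneous arms [11], a polylogarithmic bound obtained through Gaussian approximation [12], and $O(1)$ for a class of average-reward problems [13]. Here we identify the term of order one and then remove the loss at that order. To our knowledge, this has not been done before for Lévy or Brownian arms.

We assume that every line has a Gaussian part, that the common bound is binding and permits a stationary state, and that the group starts in that state (Assumptions 1–3). We proceed in two steps.

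1. We select a constant price for dividends, which decouples the lines. A linear-quadratic problem for the remaining fluctuations gives a constant $C^*$ and a correction of order $n^{-1/2}$ to the indices.
2. We verify that no strategy can asymptotically beat $n\bar v-C^*$ and that the corrected strategy attains this value. Whittle's strategy attains it if and only if all types have the same transfer function.

The main difficulty is that the relevant decisions concern about $\sqrt n$ lines lying within distance $n^{-1/2}$ of their thresholds. We need a law of large numbers and a linear response formula at this scale, valid for every nearly optimal strategy. Some of the tools are classical: $L^1$ contraction as for scalar conservation laws [14], Duhamel's formula, and duality with adapted multipliers. The idea of refining a fluid solution by a second-order control problem appears in [12].

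Section 2 formulates the problem. Section 3 treats refraction-reflection and index strategies, and Section 4 selects the candidate. The main result, Theorem 5.1, is stated and proved in Section 5. Sections 6 and 7 contain examples and conclusions.

## 2 Preliminaries

### 2.1 Spectrally Negative Lévy Processes

A *type* consists of a spectrally negative Lévy process $X$ with $X_0=0$, a maximal dividend rate $\delta$, and a unit injection cost $\beta>1$. Let $\sigma$, $\Pi$, $\psi$ and $\mathcal L$ be the Gaussian coefficient, Lévy measure, Laplace exponent and generator of $X$.

**Assumption 1.** For every type, $\sigma>0$, $\mu:=\mathbb EX_1>-\infty$ and $\delta>\mu^+$.

Put $Y_t=X_t-\delta t$. For $s\ge0$, let $\Phi(s)<\varphi(s)$ be the largest roots of $\psi(\theta)=s$ and $\psi(\theta)-\delta\theta=s$. The scale functions $W^{(s)}$ and $\mathbb W^{(s)}$ of $X$ and $Y$ have Laplace transforms $1/(\psi(\theta)-s)$ and $1/(\psi(\theta)-\delta\theta-s)$. They vanish on $(-\infty,0]$ and are $C^1$ on $[0,\infty)$. On $(0,\infty)$, the ratio $W^{(s)\prime}/W^{(s)}$ is nonincreasing, exceeds $\Phi(s)$, and tends to $\Phi(s)$. See [15, 16] for these facts. A bar over a scale function denotes its integral from $0$. We omit $s$ when it is clear.

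Define
$$
H^{(s)}(b)=\delta\varphi(s)\int_0^\infty e^{-\varphi(s)y}W^{(s)}(b+y)\,dy,\qquad
h^{(s)}=1-\frac{\delta W^{(s)}}{H^{(s)}}=\frac{H^{(s)\prime}}{\varphi(s)H^{(s)}} .
$$
The function $h^{(q)}$ is the function $h$ of [2]. For $b\le0$ we have $H(b)=e^{\varphi b}$. For $b>0$, the ratio $H'(b)/H(b)$ is a weighted average of $W'/W$ over $(b,\infty)$, so
$$
W'/W>H'/H>\Phi\quad\text{on }(0,\infty).\tag{2.1}
$$
Thus $h^{(s)}$ is strictly decreasing on $[0,\infty)$, $H^{(s)}$ is log-concave on $\mathbb R$, and $\Phi(s)/\varphi(s)<h^{(s)}\le1$. Moreover, $h^{(s)}(b)$ is continuous in $s\ge 0$ and tends to $1$ as $s\to\infty$.

### 2.2 Bail-Out Dividends with a Common Bound

Fix $K$ types, not necessarily distinct, a discount rate $q>0$, and $\Delta>0$. The group has lines $i=(k,j)$, where $k\le K$ is the type and $j\le n$. The processes $X^i$ and the initial surpluses $U_0^i$ are all independent. They generate the filtration $(\mathcal F_t)$, augmented as usual. In particular, the initial state is observed.

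A *strategy* $\pi$ is a family of progressively measurable dividend rates with
$$
0\le\ell^i_t\le\delta_i,\qquad \sum_i\ell_t^i\le n\Delta .
$$
The surplus of line $i$ is
$$
U_t^i=U_0^i+X_t^i-\int_0^t\ell^i_r\,dr+R^i_t,\tag{2.2}
$$
where $R^i$ is the smallest nondecreasing process that keeps $U^i$ nonnegative. Larger injections would only add cost. The problem is to find
$$
V_n=\sup_\pi v(\pi),\qquad
v(\pi)=\mathbb E\sum_i\int_0^\infty e^{-qt}\big(\ell^i_t\,dt-\beta_i\,dR_t^i\big).
$$
We record unused capacity as a fictitious line $0$, with $\delta_0=n\Delta$ and $\ell^0=n\Delta-\sum_{i\ne0}\ell^i$. From now on, $\sum_i$ includes this line.

### 2.3 Comparison of Surplus Processes

Consider one line. A *controlled process* is a process (2.2) with any progressive rate in $[0,\delta]$. Since $\sigma>0$, it spends zero time at any given level.

We write $\bar U$ for the refracted-reflected process of [17] with threshold $b$. Its rate is $\bar\ell=\delta1_{\{\bar U>b\}}$. The *deviation* of a controlled process from this rule is
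$$
d_t=\delta1_{\{U_t>b\}}-\ell_t .
$$

**Lemma 2.1.** *Let $U,U'$ be controlled processes driven by the same $X$, and let $\Xi=U-U'$. The following hold pathwise.*

*(i) $\Xi_t^+\le\Xi_0^++\int_0^t1_{\{\Xi_r>0\}}(\ell'_r-\ell_r)\,dr$.*

*(ii) $U\vee U'$ and $U\wedge U'$ are controlled processes, with respective rates $\ell1_{\{\Xi>0\}}+\ell'1_{\{\Xi\le0\}}$ and $\ell'1_{\{\Xi>0\}}+\ell1_{\{\Xi\le0\}}$.*

*(iii) If $U'=\bar U$, then*
$$
|\Xi_t|+\delta\int_0^t\big|1_{\{U_r>b\}}-1_{\{\bar U_r>b\}}\big|\,dr+\int_0^t|d(R-\bar R)|\le|\Xi_0|+\int_0^t|d_r|\,dr .
$$

*Proof.* The process $\Xi$ has finite variation. Hence its continuous part $d\Xi^c$ does not charge $\{\Xi=0\}$, and $d(\Xi^+)^c=1_{\{\Xi>0\}}d\Xi^c$. Also, $dR^c=0$ on $\{\Xi>0\}$ and $dR'^c=0$ on $\{\Xi<0\}$. A jump applies the same map $x\mapsto(x+\triangle X)^+$ to both processes. It cannot reverse their order, and it reduces $|\Xi|$ by $|\triangle(R-R')|$. These facts give (i).

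They also give (iii). Indeed, $1_{\{U>b\}}-1_{\{\bar U>b\}}$ is zero or has the sign of $\Xi$, and $|d(R-\bar R)^c|=|d_t|\,dt$ on $\{\Xi=0\}$.

For (ii), the processes $U'+\Xi^+$ and $U-\Xi^+$ have the stated rates and the correct jumps. Their continuous injections are $1_{\{\Xi\le0\}}dR'^c$ and $dR^c+1_{\{\Xi>0\}}dR'^c$. These are nonnegative and carried by the respective zero sets. Uniqueness for the Skorokhod problem proves the claim. ∎

By (i), $\bar U$ is nondecreasing in its initial value and in $b$.

## 3 Refraction-Reflection and Index Strategies

### 3.1 One Line

For $b>0$ and $s\ge0$, define
$$
f(x)=f^{(s)}_b(x)=\frac{\delta\overline W(x)}{H(b)}+\delta\int_b^{x\vee b}\mathbb W(x-y)\Big(\frac{\delta W(y)}{H(b)}-1\Big)dy .
$$
This function vanishes on $(-\infty,0]$, and $f'$ is locally Lipschitz. We use the standard identities
$$
(\mathcal L-s)\overline W=1_{(0,\infty)},\qquad
(\mathcal L-\delta\partial_x-s)\int_b^{x\vee b}\mathbb W(x-y)l(y)\,dy=l(x)1_{\{x>b\}},
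$$
as in [2, Section 5]. They give, for $x\neq 0,b$,
$$
(\mathcal L-s)f-\delta1_{(b,\infty)}f'=\frac{\delta}{H(b)}1_{(0,\infty)}-\delta1_{(b,\infty)} .\tag{3.1}
$$

**Lemma 3.1.** *We have $0\le f'\le f'(b)=1-h^{(s)}(b)$.*

*Proof.* Put $\omega(x)=W(x)+\delta\int_b^{x\vee b}\mathbb W(x-y)W'(y)\,dy$. Then
$$
f'(x)=\frac{\delta}{H(b)}\Big(\omega(x)-\mathbb W(x-b)\frac{H'(b)}{\varphi}\Big),
$$
and the claim is clear for $x\le b$.

Let $b<x<a$. By [18, Theorem 4], $\omega(x)/\omega(a)$ is the $s$-discounted probability that the refracted process reaches $a$ before ruin. The paths that stay above $b$ contribute $\mathbb W(x-b)/\mathbb W(a-b)$. By the strong Markov property, the other paths contribute at most $W(b)/\omega(a)$. Therefore
$$
0\le\omega(x)-\mathbb W(x-b)\frac{\omega(a)}{\mathbb W(a-b)}\le W(b).
$$
For $y\ge b$, the ratio $\mathbb W(a-y)/\mathbb W(a-b)$ is bounded by $e^{-\varphi(y-b)}$ and converges to it as $a\to\infty$. Since $\Phi<\varphi$, dominated convergence gives $\omega(a)/\mathbb W(a-b)\to H'(b)/\varphi$. ∎

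For $s>0$ and any controlled process, Itô's formula and (3.1) now give
$$
\delta\int_0^\infty e^{-st}1_{\{U_t>b\}}dt=f(U_0)+\frac{\delta}{sH(b)}+\int_0^\infty e^{-st}f'(U_t)d_t\,dt+M_\infty,\tag{3.2}
$$
where $M$ is the martingale part of $e^{-st}f(U_t)$.

**Lemma 3.2.** *(i) The process $\bar U$ has the invariant density*
$$
\rho_b(x)=H^{(0)\prime}(b-x)/H^{(0)}(b),\qquad x\ge0 .
$$
*This density is continuous, is bounded by a multiple of $e^{-\varphi(0)x}$, and increases stochastically with $b$.*

*(ii) If $U_0=\bar U_0$ and $s>0$, then*
$$
\delta\,\mathbb E\int_0^\infty e^{-st}1_{\{\bar U_t\le b<U_t\}}dt\le(1-h^{(s)}(b))\,\mathbb E\int_0^\infty e^{-st}d_t^+\,dt .
$$
*The same holds with the event $\{U_t\le b<\bar U_t\}$ and with $d^-$.*

*(iii) As $x,x'\to b$ with $x>x'$, the subprobability measures*
$$
\delta\,\frac{\mathbb P_x(\bar U_t>b)-\mathbb P_{x'}(\bar U_t>b)}{x-x'}\,dt
$$
*converge vaguely to a measure $\kappa$ on $[0,\infty)$ satisfying*
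$$
\int e^{-st}\kappa(dt)=1-h^{(s)}(b),\qquad s\ge0.\tag{3.3}
$$
*In particular, the mass of $\kappa$ is less than one.*

*Proof.* (i) Take $s=0$. The process $\bar U$ depends continuously on its initial value by Lemma 2.1. Started from $0$, it is bounded by $b$ plus the reflection of $Y$, whose invariant law is exponential with rate $\varphi$. Hence an invariant law $\rho$ with finite mean exists.

For $0\le y<b$, stationarity and (3.1), applied to $f^{(0)}_{b-y}(\cdot-y)$, give
$$
\rho(y,\infty)=H(b-y)\,\rho(b,\infty).
$$
For $y>b$, the same identity follows from the test function $e^{-\varphi(y-b)}\overline{\mathbb W}(x-b)-\overline{\mathbb W}(x-y)$. Its derivative is the potential density at $y$ of $Y$ killed below $b$ [16, Chapter 8], and so is bounded in $x$. Taking $y=0$ gives $\rho(b,\infty)=1/H(b)$. Stochastic monotonicity follows from the log-concavity of $H$.

(ii) By Lemma 2.1(ii), the deviation of $U\vee\bar U$ is $d\,1_{\{U>\bar U\}}\le d^+$. Subtract (3.2) for $\bar U$ from (3.2) for $U\vee \bar U$, and apply Lemma 3.1. Use $U\wedge\bar U$ for the second claim.

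(iii) The measures have mass at most one by Lemma 2.1(iii). By (3.2), their Laplace transforms at $s>0$ are $(f(x)-f(x'))/(x-x')$, which tend to $f'(b)$. Apply the continuity theorem, and then let $s\downarrow0$. ∎

Let $\tau^b$ be the ruin time of the process refracted at $b$. By [2, Lemma 4.3], with all functions taken at $s=q$,
$$
I(b):=\beta\,\mathbb E_b[e^{-q\tau^b}]=\beta\Big(1+q\overline W(b)-qW(b)\frac{H(b)}{H'(b)}\Big).
$$
In the notation of [2], $I=1+g/h$. We have $I(0)=\beta$ and $I(\infty)=0$. Using $H'=\varphi(H-\delta W)$ and (2.1), we find
$$
I'=-q\beta\varphi H\,\frac{W'H-WH'}{(H')^2}<0 .
$$
Let $b(p)$ be the inverse of $I$, extended by $b(p)=0$ for $p\ge\beta$ and $b(p)=\infty$ for $p\le0$.

Suppose that a unit of dividend is worth $p\in(0,1]$. The results of [2, Sections 4 and 5], applied with injection cost $\beta/p$, show that the optimal threshold is $b=b(p)$. They also show that the value function $v^p$ is $C^1$ on $\mathbb R$ and $C^2$ on $(0,\infty)$, with
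$$
u(x):=(v^p)'(x)=\beta\,\mathbb E_x[e^{-q\tau^{b}}],\qquad
(\mathcal L-q)v^p+\delta(p-u)^+=0\ \text{ on }(0,\infty).\tag{3.4}
$$
The function $u$ is nonincreasing and $u(b)=p$. On $[0,b]$ it equals $\beta(1+q\overline W-qWH(b)/H'(b))$. Differentiating gives
$$
u'(b)=h^{(q)}(b)\,I'(b)<0 .\tag{3.5}
$$
Since a higher threshold delays ruin, it follows that, for some $c>0$,
$$
c\,(|x-b|\wedge1)\le|u(x)-p|\le|I(x)-p|,\qquad x\ge0.\tag{3.6}
$$

### 3.2 Index Strategies

Given bounded progressive processes $\eta=(\eta^1,\dots,\eta^K)$, define the scores
$$
J^{(k,j)}_t=I_k(U_t^{(k,j)})+\eta^k_t/\sqrt n,\qquad J^0_t=1 .
$$
The *index strategy* $\pi^\eta$ allocates the capacity $n\Delta$ in increasing order of score. That is, for a.e. $t$,
$$
J^i_t<J^{i'}_t\ \text{ and }\ \ell^{i'}_t>0\quad\Longrightarrow\quad\ell^i_t=\delta_i.\tag{3.7}
$$
Whittle's strategy is $\pi^0$.

**Lemma 3.3.** *There is a strategy satisfying (3.7), and it is unique up to $dt\otimes\mathbb P$-null sets.*

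*Proof.* Rule (3.7) says that $\ell_t$ minimizes $\sum_i\ell^i_tJ^i_t$ over the feasible rates. Define progressive approximations by evaluating the surpluses in the scores at time $\lfloor mt\rfloor/m$ and breaking ties by label.

Fix a sample path and let $m\to\infty$. Every subsequence of the rates has a weak-$*$ convergent subsequence. Along it, the surpluses converge locally uniformly, and the scores converge boundedly for a.e. $t$. Integrating the minimizing property in time shows that the limit satisfies (3.7).

Now take two pathwise solutions, and let $B=\{i\ne0:U_t^i>U_t'^i\}$. Suppose that $\sum_{i\in B}(\ell'^i-\ell^i)>0$. Then there are $i\in B$ with $\ell^i<\ell'^i$ and $i'\notin B$ with $\ell^{i'}>\ell'^{i'}$. By (3.7),
$$
J^i\ge J^{i'}\ge J'^{i'}\ge J'^i>J^i,
$$
which is impossible. Summing Lemma 2.1(i) over the lines gives $U\le U'$, and hence $U=U'$ by symmetry.

Every solution dominates the reflection of $Y^i$, so, outside a fixed null event, it spends zero time at $0$. The injections are therefore singular with respect to $dt$, and (2.2) forces $\ell=\ell'$ a.e. It follows that the cumulative dividends of the whole approximating sequence converge. Their limit is adapted and Lipschitz, and so has a progressive density. ∎

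## 4 Selection of the Candidate Price and Correction

### 4.1 The Price

Suppose that one line of each type uses the threshold $b_k(p)$. By Lemma 3.2(i), their total stationary dividend rate is
$$
m(p)=\sum_k\frac{\delta_k}{H_k^{(0)}(b_k(p))}.
$$
This function is nondecreasing, has a positive derivative on $(0,1]$, and satisfies $m(0+)=\sum_k\mu_k^+$.

**Assumption 2.** $\sum_k\mu_k^+<\Delta<m(1)$.

The upper inequality says that the lines, optimized separately, would exceed the common bound on average. Let $p^*\in(0,1)$ solve $m(p^*)=\Delta$, and put $b_k=b_k(p^*)>0$.

**Assumption 3.** The initial surplus of each line of type $k$ has the density $\rho_{b_k}$ of that type.

From now on, $u_k$, $\kappa_k$ and $d^i$ refer to the price $p^*$ and the thresholds $b_k$. The process $\bar U^i$ starts from $U^i_0$ and is driven by $X^i$. It is stationary and observable. Set
$$
\bar v=\sum_k\int_0^\infty v_k^{p^*}(x)\rho_{b_k}(x)\,dx+\frac{(1-p^*)\Delta}{q}.
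$$

**Lemma 4.1.** *For every strategy,*
$$
v(\pi)=n\bar v-\mathbb E\int_0^\infty e^{-qt}\Lambda_t\,dt,\qquad
\Lambda_t:=\sum_{i\ne0}|d_t^i|\,|u_i(U^i_t)-p^*|+(1-p^*)\ell^0_t .
$$

*Proof.* For one line, Itô's formula and (3.4) give
$$
\mathbb E\int_0^\infty e^{-qt}(p^*\ell_t\,dt-\beta\,dR_t)=\mathbb E\,v^{p^*}(U_0)-\mathbb E\int_0^\infty e^{-qt}d_t\,(p^*-u(U_t))\,dt .
$$
The last integrand is nonnegative. Sum over the lines, and add the discounted value of $(1-p^*)(n\Delta-\ell^0)$. ∎

### 4.2 The Correction

The processes $\bar U^i$ respect the common bound only on average. Their normalized imbalance is
$$
G_t=\frac1{\sqrt n}\Big(\sum_{i\neq0}\bar\ell^i_t-n\Delta\Big).
$$
Let $\mathbb H$ be the Hilbert space of progressive processes with norm $\|Q\|^2=\mathbb E\int_0^\infty e^{-qt}Q_t^2\,dt$. Define operators $\mathcal T_k$, with adjoints $\mathcal T_k^*$, by
$$
(\mathcal T_kQ)_t=Q_t-\int_{[0,t]}Q_{t-r}\,\kappa_k(dr),\qquad
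(\mathcal T_k^*Q)_t=Q_t-\mathbb E\Big[\int e^{-qr}Q_{t+r}\,\kappa_k(dr)\,\Big|\,\mathcal F_t\Big].
$$
Also put
$$
h_k=h_k^{(q)}(b_k),\qquad
\rho_k=\rho_{b_k}(b_k)=\frac{\varphi_k(0)}{H_k^{(0)}(b_k)},\qquad
w_k=\frac{\delta_k\rho_k}{|u_k'(b_k)|},
$$
$$
\mathcal S=\sum_kw_k\mathcal T_k\mathcal T_k^*,\qquad
\mathcal T=\sum_kw_kh_k\mathcal T_k .
$$
Each $\kappa_k$ has mass less than one, so $\mathcal S$ is coercive. For the same reason, $\mathcal T^{-1}$ exists and is convolution with a finite measure on $[0,\infty)$.

We shall see that the normalized deviations $D^k=n^{-1/2}\sum_jd^{(k,j)}$ are asymptotically governed by the problem
$$
\text{minimize }\ \sum_k\frac{\|D^k\|^2}{2w_k}\quad\text{subject to}\quad\sum_k\mathcal T_kD^k=G.\tag{4.1}
$$
Its unique solution is $D^k=w_k\mathcal T_k^*\xi$, where $\xi=\mathcal S^{-1}G$. Whittle's strategy will correspond to the feasible point $D^k=w_kh_k\mathcal T^{-1}G$. The respective costs are
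$$
C^*=\tfrac12\langle G,\mathcal S^{-1}G\rangle,\qquad
C^W=\tfrac12\Big(\sum_kw_kh_k^2\Big)\|\mathcal T^{-1}G\|^2,
$$
and $0<C^*\le C^W$. Our candidate correction is
$$
\eta^{*k}=\mathcal T_k^*\xi/h_k .
$$
We write $\eta^{[A]}$ for $\eta^*$ with each coordinate clipped to $[-A,A]$.

**Remark 4.2.** The constants $C^*$ and $C^W$ do not depend on $n$. For each $j$, consider the centred processes adapted to the lines $(1,j),\dots,(K,j)$. These form mutually orthogonal subspaces, each invariant under all the operators above. Hence $G$, $\xi$, $\eta^{*k}$ and $\mathcal T^{-1}G$ are normalized sums of $n$ independent copies of their versions for $n=1$.

Their squares are also uniformly integrable in $n$ with respect to $e^{-qt}dt\otimes\mathbb P$. To see this, approximate one summand in $\mathbb H$ by a bounded centred process. The error of the normalized sum does not depend on $n$, and the approximating sums have bounded fourth moments.

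**Lemma 4.3.** *We have $C^W=C^*$ if and only if*
$$
h_1^{(s)}(b_1)=\dots=h_K^{(s)}(b_K)\quad\text{for all }s>0.\tag{4.2}
$$

*Proof.* Under (4.2), the operators $\mathcal T_k$ coincide by (3.3), and so do the two feasible points of (4.1).

Conversely, suppose that $C^W=C^*$. Take $n=1$ and put $Q=\mathcal T^{-1}G$. Uniqueness in (4.1) gives $h_kQ=\mathcal T_k^*\xi$ for every $k$. The adjoints commute, so for any two types $k,l$,
$$
(h_l\mathcal T_k^*-h_k\mathcal T_l^*)Q=0.\tag{4.3}
$$
Let $\mathsf e$ be the unit mass at $0$, let $\varpi$ be the measure defining $\mathcal T^{-1}$, and put
$$
\nu=h_l(\mathsf e-\kappa_k)-h_k(\mathsf e-\kappa_l).
$$
For a finite signed measure $\lambda$ on $[0,\infty)$, let $\hat\lambda$ be its Laplace transform. Let $\check\lambda$ be the image of $e^{-qr}\lambda(dr)$ under $r\mapsto-r$.

Condition (4.3) on $\mathcal F_0$. For a.e. initial vector $x$, we obtain $\check\nu*\varpi*z_x=0$ a.e. on $(0,\infty)$, where
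$$
z_x(t)=1_{\{t\ge0\}}\Big(\sum_{a=1}^K\delta_a\mathbb P_{x_a}(\bar U^a_t>b_a)-\Delta\Big).
$$
Take difference quotients in $x_a$ near $b_a$ and use Lemma 3.2(iii). It follows that $\check\nu*\varpi*\kappa_a$ vanishes on $(0,\infty)$ for every type $a$.

Because $\varpi*\sum_aw_ah_a(\mathsf e-\kappa_a)=\mathsf e$, the measure $\check\nu*\varpi$ also vanishes on $(0,\infty)$. Hence so does $\check\nu*\varpi*\nu$. Convolving with $\check\varpi$, we find that $\check\lambda*\lambda$ vanishes there, where $\lambda=\varpi*\nu$.

The measure $e^{-qt/2}(\check\lambda*\lambda)(dt)$ is symmetric. Therefore $\check\lambda*\lambda$ is a multiple of $\mathsf e$, which means that $\hat\lambda(q-s)\hat\lambda(s)$ is constant on $[0,q]$. The constant is zero because $\hat\nu(q)=0$. By analyticity $\lambda=0$, and so $\nu=0$. Thus $h_lh_k^{(s)}(b_k)=h_kh_l^{(s)}(b_l)$ for all $s$. Letting $s\to\infty$ gives $h_k=h_l$, and (4.2) follows. ∎

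## 5 Verification of Asymptotic Optimality

**Theorem 5.1.** *Under Assumptions 1–3, the following hold as $n\to\infty$.*

*(i) $V_n=n\bar v-C^*+o(1)$, where $C^*>0$.*

*(ii) The corrected index strategy satisfies*
$$
\lim_{A\to\infty}\limsup_{n\to\infty}\big(V_n-v(\pi^{\eta^{[A]}})\big)=0 .
$$
*In particular, its total loss tends to zero if $A=A_n\to\infty$ sufficiently slowly.*

*(iii) Whittle's strategy satisfies $V_n-v(\pi^0)\to C^W-C^*$. This limit is zero if and only if (4.2) holds.*

Below, the constants $c,C>0$ do not depend on $n$. We fix $T<\infty$ and write $|Q|_T=\mathbb E\int_0^T|Q_t|\,dt$. In Sections 5.1 and 5.2 we fix one type and omit its label.

### 5.1 Smoothing Estimates

The density $\mathsf p_r$ of $X_r$ is a Gaussian density convolved with a probability measure. Hence, for $0<r\le T$, $l=0,1,\dots$ and $1\le a\le\infty$,
$$
\|\mathsf p_r^{(l)}\|_{L^a}\le Cr^{-(l+1-1/a)/2},\qquad
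\sup_{x\ge b/2}\big(\mathsf p_r(x)+|\mathsf p_r'(x)|\big)\le C .\tag{5.1}
$$
The second bound holds because the non-Gaussian part of $X_r$ exceeds $b/4$ with probability $O(r)$.

For bounded $\chi$, put $\chi_r(x)=\mathbb E\chi(x+X_r)$. For smooth $\chi$, a controlled process $U$, and $t_0<t$, Itô's formula gives
$$
\begin{aligned}
\chi(U_t)={}&\chi_{t-t_0}(U_{t_0})-\int_{t_0}^t\chi_{t-t'}'(U_{t'})\ell_{t'}\,dt'\\
&+\int_{t_0}^t\chi'_{t-t'}(0)\,dR^c_{t'}+\sum_{t_0<t'<t}\big(\chi_{t-t'}(0)-\chi_{t-t'}(-\triangle R_{t'})\big)+M .
\end{aligned}\tag{5.2}
$$
We call these the initial, drift, injection and martingale terms. The last is centred, and
$$
\mathbb EM^2=\int_{t_0}^t\mathbb E\,\Gamma\chi_{t-t'}(U_{t'})\,dt',\qquad
\Gamma F:=\sigma^2(F')^2+\int\big(F(\cdot+z)-F\big)^2\,\Pi(dz).
$$
Martingale terms of different lines are orthogonal under every strategy, since the driving processes are independent.

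If $U_0$ has density $\rho_b$, then
$$
\mathbb E|F(U_t)|\le C\|F\|_{L^2(\mathbb R)},\qquad t\le T.\tag{5.3}
$$
Indeed, a Girsanov transformation with integrand bounded by $\delta/\sigma$ turns $U$ into the reflection of $Y$. The initial density is bounded by a multiple of the invariant exponential density of that process. So the density of $U_t$ under the new measure is bounded, and the Cauchy–Schwarz inequality gives (5.3).

Splitting the jumps at $|z|=1$, we deduce that
$$
\mathbb E\,\Gamma\chi_r(U_t)\le C\big(\|\chi_r'\|_{L^4}^2+\|\chi_r\|_\infty^2\big).\tag{5.4}
$$
With this initial law, (5.2) also holds for step functions $\chi$ with finitely many jumps, all in $[b/2,\infty)$. To see this, apply Itô's formula up to $t''<t$ and let $t''\uparrow t$, using (5.1), (5.3) and (5.4).

**Lemma 5.2.** *Let $U$ be a controlled process. Allowing arbitrary initial values, put*
$$
\varepsilon=\mathbb E\Big[|U_0-\bar U_0|+\int_0^T|d_t|\,dt\Big],\qquad
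\gamma_t=\sup_x\mathbb P(U_t\wedge\bar U_t\le x<U_t\vee\bar U_t).
$$
*Then $\|\gamma\|_{L^{3/2}[0,T]}\le C\varepsilon$. Consequently, $\kappa$ is absolutely continuous.*

*Proof.* Let $\chi$ be nondecreasing with values in $[0,1]$. Then $\|\chi_r'\|_\infty+\|\chi_r''\|_{L^1}\le Cr^{-1/2}$. In particular,
$$
\mathbb E|\chi_r'(U_t)-\chi_r'(\bar U_t)|\le Cr^{-1/2}\gamma_t .
$$
Consider either of the pairs $(U,\bar U)$ and $(U\vee\bar U,U\wedge\bar U)$. By Lemma 2.1, the differences of their cumulative dividends and of their injections have expected total variation at most $C\varepsilon$ on $[0,T]$. So the expected absolute differences of their drift and injection terms in (5.2) are at most
$$
C\int_{[t_0,t)}(t-t')^{-1/2}\big(\alpha(dt')+\gamma_{t'}\,dt'\big),\tag{5.5}
$$
where $\alpha$ is a measure of mass at most $C\varepsilon$ that does not depend on $\chi$.

Apply this to the second pair with $t_0=0$, letting smooth functions $\chi$ approximate $1_{(x,\infty)}$. The initial terms are covered by adding an atom of size $\varepsilon$ at $0$ to $\alpha$. Thus $\gamma_t$ is itself bounded by (5.5).

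Multiply this inequality by $e^{-at}$ and apply Young's inequality. The kernel $e^{-ar}r^{-1/2}$ belongs to $L^{3/2}$, and its $L^1$ norm tends to zero as $a\to\infty$. Since $\gamma\le1$, the term containing $\gamma$ can be absorbed for large $a$. This proves the bound.

With $d=0$, the bound shows that the densities in Lemma 3.2(iii) are bounded in $L^{3/2}[0,T]$ for every $T$. Their limit is therefore absolutely continuous. ∎

### 5.2 Lines Near the Threshold

Consider any sequence of controls for the $n$ lines of one type, with initial states as in Assumption 3, such that
$$
\sup_n\ \mathbb E\int_0^T\sum_j|d^j_t|\,\big(|U^j_t-b|\wedge1\big)\,dt<\infty.\tag{5.6}
$$
By Lemma 4.1 and (3.6), this holds whenever $n\bar v-v(\pi)$ is bounded. The common bound is not used in this subsection. Put
$$
\varepsilon^j=\mathbb E\int_0^T|d_t^j|\,dt,\qquad
N_t(y)=\frac1{\sqrt n}\sum_j\big(1_{\{U_t^j\le b+y/\sqrt n\}}-1_{\{U^j_t\le b\}}\big).
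$$

**Lemma 5.3.** *Under (5.6), for every $y_0>0$,*
$$
\sup_{t\le T}\ \mathbb E\sup_{|y|\le y_0}|N_t(y)-\rho_b(b)y|\to0 .
$$
*Moreover, $\sum_j\varepsilon^j\le C\sqrt n$.*

*Proof.* For $0<a<1$, split the deviations according to whether $|U^j-b|\le a$. By (5.3) and (5.6), $\sum_j\varepsilon^j\le Cn\sqrt a+C/a$. Lemma 2.1(iii) then gives
$$
\frac1n\sum_j\mathbb E\sup_{t\le T}|U^j_t-\bar U^j_t|\le\frac1n\sum_j\varepsilon^j\to0.\tag{5.7}
$$

Fix $y$, and let $\chi=\sqrt n\,(1_{(-\infty,b+y/\sqrt n]}-1_{(-\infty,b]})$, so that $\|\chi\|_{L^1}=|y|$. Take $n$ large and $\tau>0$ small. Average (5.2) over $j$ with $t_0=(t-\tau)^+$, both for $U^j$ and for $\bar U^j$. We estimate the four terms uniformly in $t\le T$.

- By (5.1), $\|\chi_r'\|_{L^2}\le Cr^{-3/4}$. By (5.3), the drift terms are $O(\tau^{1/4})$ in $L^1$.
- By (5.1), $|\chi_r'|\le C$ on $(-\infty,0]$. The injection terms are therefore bounded in $L^1$ by $C\,\mathbb E\sup_{r\le\tau}(-Y_r)$, which tends to zero with $\tau$.
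- We have $\|\chi_r'\|_{L^4}^2\le C\min(nr^{-3/4},r^{-7/4})$ and $\|\chi_r\|_\infty^2\le C\min(n,r^{-1})$. By (5.4), each martingale term has variance $O(n^{3/4})$. Their average has variance $O(n^{-1/4})$.
- The initial terms coincide if $t\le\tau$. Otherwise, their averaged difference tends to zero by (5.7), since $\|\chi_\tau'\|_\infty\le C/\tau$.

Let $n\to\infty$ and then $\tau\downarrow0$. The difference between $N_t(y)$ and the corresponding count for the $\bar U^j$ tends to zero in $L^1$, uniformly in $t$. The $\bar U_t^j$ are independent with continuous density $\rho_b$. So the latter count has mean tending to $\rho_b(b)y$ and variance $O(n^{-1/2})$. Monotonicity in $y$ gives uniformity on $[-y_0,y_0]$.

The last claim now follows from
$$
\frac1{\sqrt n}\sum_j|d_t^j|\le\delta\big(N_t(1)-N_t(-1)\big)+\sum_j|d^j_t|\,\big(|U_t^j-b|\wedge1\big).\tag{5.8}
$$
∎

The next lemma shows that the dividends demanded by the threshold rule respond linearly to past deviations. Put
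$$
a_t=\frac{\delta}{\sqrt n}\sum_j\big(1_{\{U^j_t>b\}}-1_{\{\bar U_t^j>b\}}\big),\qquad
D_t=\frac1{\sqrt n}\sum_jd^j_t,
$$
and extend both processes by zero to negative times.

**Lemma 5.4.** *Under (5.6), $|a-\kappa*D|_T\to0$.*

*Proof.* We may let every line follow the threshold rule after $T$. Put $e=a-\kappa*D$. Lemmas 2.1(iii) and 5.3 give
$$
\mathbb E\int_0^\infty\big(|D_t|+|a_t|+|e_t|\big)\,dt\le C.\tag{5.9}
$$
They also give $|U^j-\bar U^j|\le\delta T$, and (5.7) now holds with the supremum taken over all times.

*Step 1: weak convergence.* Fix $s>0$. Subtract (3.2) for $\bar U^j$ from (3.2) for $U^j$, and sum over $j$. Since $f'(b)$ is the Laplace transform of $\kappa$ at $s$,
$$
\int_0^\infty e^{-st}e_t\,dt=\frac1{\sqrt n}\sum_j\int_0^Te^{-st}\big(f'(U^j_t)-f'(b)\big)d_t^j\,dt+\frac1{\sqrt n}\sum_j\big(M^j_\infty-\bar M^j_\infty\big).
$$
The first sum is $O(n^{-1/2})$ in $L^1$, by (5.6). By orthogonality and $|f'|\le1$, the second has variance at most
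$$
\frac1n\sum_j\mathbb E\int_0^\infty e^{-2st}\Big(\sigma^2\big(f'(U_t^j)-f'(\bar U_t^j)\big)^2+4\int\big(z^2\wedge|U^j_t-\bar U_t^j|^2\big)\Pi(dz)\Big)dt .
$$
This tends to zero by (5.7), the stationarity of $\bar U^j$, and bounded convergence.

Linear combinations of the functions $e^{-st}$ are dense in $C_0[0,\infty)$. Together with (5.9), this gives
$$
\mathbb E\Big|\int_0^\infty\phi(t)e_t\,dt\Big|\to0\qquad\text{for every }\phi\in C_0[0,\infty).\tag{5.10}
$$

*Step 2: equicontinuity in time.* Let $\chi=\delta1_{(b,\infty)}$. For $\tau>0$, put
$$
a_t^\tau=\frac1{\sqrt n}\sum_j\big(\chi_\tau(U^j_t)-\chi_\tau(\bar U^j_t)\big),
$$
with $a_t^\tau=0$ for $t\le0$. Apply (5.2) with $t_0=(t-\tau)^+$ to express $a_t-a^\tau_{t-\tau}$. By (5.5) and Lemmas 5.2 and 5.3, the drift and injection terms contribute at most
$$
C\sqrt\tau\,n^{-1/2}\sum_j\varepsilon^j\le C\sqrt\tau
$$
in the norm $|\cdot|_T$.

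The variance of the martingale contribution is an integral over the lag $r\in(0,\tau)$ of an average over $j$. By (5.4), this average is at most $Cr^{-3/4}$. For fixed $r$, it tends to zero by (5.7), because $\chi_r$ has bounded derivatives. Dominated convergence gives
$$
\limsup_n\,|a-a^\tau_{\cdot-\tau}|_T\le C\sqrt\tau .
$$

Next apply Itô's formula to the fixed smooth function $\chi_\tau$. By Lemmas 2.1(iii) and 5.3, $a^\tau$ is the sum of a process with expected variation at most $C_\tau$ on $[0,T]$ and a martingale tending to zero in $L^2$. Hence
$$
\limsup_n\sup_{0\le r\le r_0}|a-a_{\cdot-r}|_T\le C\sqrt\tau+C_\tau r_0 .
$$
By Lemma 5.2, $\kappa$ has a density. Translating $\kappa*D$ by $r$ therefore changes it by at most $\|\kappa-\kappa(\cdot-r)\|_{L^1}|D|_T$. We conclude that
$$
\lim_{r_0\downarrow0}\limsup_n\sup_{0\le r\le r_0}|e-e_{\cdot-r}|_T=0.\tag{5.11}
$$

*Step 3.* Let $\phi$ be a continuous probability density supported in $(0,r_0)$. By (5.9), (5.10) and bounded convergence, $|\phi*e|_T\to0$. By (5.11), $\limsup_n|e-\phi*e|_T$ tends to zero with $r_0$. ∎

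Return to the whole group. The identity $\sum_i\ell^i=n\Delta$ reads
$$
\sum_k(D^k-a^k)=G+\ell^0/\sqrt n .
$$
If $n\bar v-v(\pi)$ is bounded, then so is $|\ell^0|_T$. Lemma 5.4 then yields the constraint in (4.1):
$$
\Big|\sum_k\mathcal T_kD^k-G\Big|_T\to0.\tag{5.12}
$$

### 5.3 The Loss of an Index Strategy

In this subsection, we use $\pi^\eta$ with $|\eta^k|\le A$. The processes $\eta^k$ may depend on $n$, but $A\ge1$ is fixed, and constants may depend on it.

**Lemma 5.5.** *We have $\mathbb E\int_0^\infty e^{-qt/2}\Lambda_t\,dt\le C$. The processes $\Lambda$ and $D^k$ are uniformly integrable in $n$ on $[0,T]\times\Omega$.*

*Proof.* Write $I^i=I_i(U^i)$ and $I^0=1$. For real $p$, define the overload, the withheld dividends and the excess dividends by
$$
O(p)=\sum_i\delta_i1_{\{I^i<p\}}-n\Delta,\qquad
S^+(p)=\sum_i(\delta_i-\ell^i)1_{\{I^i<p\}},\qquad
S^-(p)=\sum_i\ell^i1_{\{I^i\ge p\}} .
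$$
If the $I^i$ are replaced by the scores $J^i$, then $S^+-S^-=O$, and (3.7) shows that at most one of $S^\pm$ is nonzero. Since $|J^i-I^i|\le A/\sqrt n$, it follows that
$$
S^\pm(p)\le O\big(p\pm2A/\sqrt n\big)^\pm.\tag{5.13}
$$

Let $\bar U^{i,p}$ start from $U^i_0$ and use the threshold $b_i(p)$. Let $\bar O(p)$ be the overload of these independent processes. Put
$$
\theta=\max_k\Big(1-\frac{\Phi_k(q/2)}{\varphi_k(q/2)}\Big)<1,\qquad
[Q]=\mathbb E\int_0^\infty e^{-qt/2}Q_t\,dt .
$$
Lemma 3.2(ii), which is trivial for the thresholds $0$ and $\infty$, gives
$$
[O(p)^\pm]\le[\bar O(p)^\pm]+\theta\,[S^\pm(p)].\tag{5.14}
$$

For $0<p<p^*$, monotonicity in the threshold and in the initial law gives
$$
\int_{b_i(p)}^\infty\rho_{b_i}(x)\,dx\le\mathbb P\big(\bar U_t^{i,p}>b_i(p)\big)\le\frac1{H_i^{(0)}(b_i(p))}.
$$
The inequalities are reversed for $p>p^*$. Hence $|\mathbb E\bar O_t(p)|\le Cn|p-p^*|$ for all $p$. Since $m'(p^*)>0$, we also have
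$$
\operatorname{sgn}(p-p^*)\,\mathbb E\bar O_t(p)\ge cn|p-p^*|,\qquad 0<p\le\max_k\beta_k .
$$
Moreover, $\bar O(p)^+=0$ for $p\le0$, and $\bar O(p)^-=0$ for $p>\max_k\beta_k$. Hoeffding's inequality now yields, uniformly in $t$,
$$
\mathbb E\,\bar O_t\big(p^*\mp z/\sqrt n\big)^\pm\le C\sqrt n\,\Psi(z),\qquad
\Psi(z)=\begin{cases}e^{-cz},&z\ge0,\\ 1-z,&z<0.\end{cases}
$$

Put $F^\pm(z)=n^{-1/2}[S^\pm(p^*\mp z/\sqrt n)]$. By (5.13) and (5.14),
$$
F^\pm(z)\le C\Psi(z-2A)+\theta F^\pm(z-2A).
$$
For fixed $n$, the functions $F^\pm$ are bounded. Iteration therefore gives $F^\pm(z)\le Ce^{-cz}$ for $z\ge0$, with a smaller $c$.

Let $\Lambda^{>y}$ be the part of $\Lambda$ due to lines with $|I^i-p^*|>y/\sqrt n$, including line $0$. By (3.6) and the layer-cake formula,
$$
[\Lambda^{>y}]\le2\int_{y/2}^\infty\big(F^+(z)+F^-(z)\big)\,dz\le Ce^{-cy}.
$$
Taking $y=0$ proves the first claim.

For fixed $y$ and large $n$, the remaining part of $\Lambda$ is at most $Cy\sum_k(N^k(Cy)-N^k(-Cy))$. By Lemma 5.3, this bound converges in $L^1$ to a constant. Thus $\Lambda$ is uniformly integrable. So is $D^k$, by (5.8). ∎

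**Lemma 5.6.** *Put*
$$
\tilde P=\mathcal T^{-1}\Big(\sum_kw_kh_k\mathcal T_k\eta^k-G\Big),\qquad
\tilde D^k=w_kh_k(\eta^k-\tilde P).
$$
*Then $\Lambda-\sum_k(\tilde D^k)^2/(2w_k)\to0$ in measure on $[0,T]\times\Omega$.*

*Proof.* Let $p^*+P_t/\sqrt n$ be the largest score of a line with $\ell^i_t>0$. Lines with a smaller score are paid in full, and lines with a larger score are not paid.

Fix $y>A$. On $\{|P_t|>y\}$, all lines of type $1$ within distance $c(y-A)/\sqrt n$ on one side of $b_1$ have $|d^i|=\delta_1$. Lemma 5.3 then gives $\Lambda_t\ge c(y-A)^2-o(1)$ on this set, where $o(1)$ denotes convergence in measure. By Lemma 5.5, $P$ is tight.

On $\{|P_t|\le y\}$ and for large $n$, we have $\ell^0=0$. On this set, type $k$ uses the threshold $b_k+y_k/\sqrt n$, where
$$
y_k=\frac{\eta^k-P}{|I_k'(b_k)|}+o(1).
$$
Lemma 5.3 and (3.5) therefore give, in measure,
$$
D^k=\delta_k\rho_ky_k+o(1)=w_kh_k(\eta^k-P)+o(1),
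$$
$$
\Lambda=\sum_k\tfrac12\delta_k\rho_k|u_k'(b_k)|\,y_k^2+o(1)=\sum_k\frac{(D^k)^2}{2w_k}+o(1).
$$

Put $P'=\eta^1-D^1/(w_1h_1)$. Uniform integrability gives $|D^k-w_kh_k(\eta^k-P')|_T\to0$. Insert this in (5.12). Since $\mathcal T^{-1}$ is bounded for the norm $|\cdot|_T$, we obtain $|P'-\tilde P|_T\to0$. Hence $|D^k-\tilde D^k|_T\to0$, and the claim follows. ∎

### 5.4 Proof of Theorem 5.1

*Step 1: no strategy does better than $C^*$.* Choose $\pi_n$ with $V_n-v(\pi_n)\to0$. Lemma 5.5 with $\eta=0$ shows that $n\bar v-v(\pi_n)$ is bounded. So Lemma 5.3 and (5.12) apply to $\pi_n$.

Let $\xi'$ be $\xi$ clipped to $[-A,A]$ and set to zero after $T$. Then $\zeta^k=\mathcal T_k^*\xi'$ is bounded by $2A$ and also vanishes after $T$. For a line $i$ of type $k$, we have $d^i\ge0$ above $b_k$ and $d^i\le0$ below it. Consequently,
$$
|d^i|\,|u_k(U^i)-p^*|\ge\frac{\zeta^kd^i}{\sqrt n}-\delta_k\Big(\frac{|\zeta^k|}{\sqrt n}-|u_k(U^i)-p^*|\Big)^+1_{\{\zeta^k(U^i-b_k)\ge0\}} .
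$$
By Lemma 5.3, the subtracted terms, summed over the lines of type $k$, differ from $w_k(\zeta^k)^2/2$ by a quantity tending to zero in $|\cdot|_T$. Lemma 4.1 and (5.12) give
$$
\begin{aligned}
n\bar v-v(\pi_n)&\ge\sum_k\Big(\langle\zeta^k,D^k\rangle-\frac{w_k}2\|\zeta^k\|^2\Big)-o(1)\\
&=\langle\xi',G\rangle-\tfrac12\langle\xi',\mathcal S\xi'\rangle-o(1)\\
&=C^*-\tfrac12\langle\xi'-\xi,\mathcal S(\xi'-\xi)\rangle-o(1).
\end{aligned}
$$
By Remark 4.2, $\sup_n\|\xi'-\xi\|\to0$ as $A,T\to\infty$. Hence
$$
\liminf_n\,(n\bar v-V_n)\ge C^*.\tag{5.15}
$$

*Step 2: the corrected strategy attains $C^*$.* Take $\eta=\eta^{[A]}$. By Lemma 5.5, the contribution of $\Lambda$ after time $T$ is at most $Ce^{-qT/2}$, with $C$ independent of $T$. On $[0,T]$, the positive part of $\Lambda-\sum_k(\tilde D^k)^2/(2w_k)$ is uniformly integrable, and it tends to zero in measure by Lemma 5.6. Therefore
$$
\limsup_n\big(n\bar v-v(\pi^{\eta})\big)\le\limsup_n\sum_k\frac{\|\tilde D^k\|^2}{2w_k}.
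$$
The processes $\tilde D^k$ are bounded linear functions of $(\eta,G)$ in $\mathbb H$, with bounds independent of $n$. At $\eta=\eta^*$, we have $\tilde P=0$, and $\tilde D$ solves (4.1). By Remark 4.2, $\eta^{[A]}\to\eta^*$ in $\mathbb H$, uniformly in $n$. The right-hand side thus tends to $C^*$ as $A\to\infty$. Together with (5.15), this proves (i) and (ii).

*Step 3: Whittle's strategy.* For $\eta=0$, we have $\tilde D^k=w_kh_k\mathcal T^{-1}G$. Its square is uniformly integrable by Remark 4.2. Lemmas 5.5 and 5.6 then give $n\bar v-v(\pi^0)\to C^W$. Part (i) and Lemma 4.3 prove (iii). ∎

## 6 Examples

**Different bail-out costs.** Suppose that two types have the same $X$ and $\delta$ but different $\beta$. Their functions $I$ are proportional and unequal, so their thresholds differ. Since $h^{(s)}$ is strictly decreasing, (4.2) fails. Under Assumptions 1–3, the total loss of Whittle's strategy therefore has a positive limit, whatever the Lévy measure. The corrected strategy removes this loss.

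**Brownian lines.** Let $X=\sqrt2B$ for every type, where $B$ is a standard Brownian motion. Then $\varphi(s)=(\delta+\sqrt{\delta^2+4s})/2$ and $H^{(0)}(b)=1+\delta b$. Direct computation gives
$$
I(b)=\frac{\beta\varphi(q)}{\varphi(q)\cosh(\sqrt q\,b)+\sqrt q\sinh(\sqrt q\,b)},\qquad
h^{(s)}(b)=1-\frac{\delta}{\varphi(s)+\sqrt s\coth(\sqrt s\,b)} .
$$
As $s\to\infty$, we have $1-h^{(s)}(b)\sim\delta/(2\sqrt s)$. Condition (4.2) thus forces the $\delta_k$ to agree, then the $b_k$, and then the $\beta_k$. Within this family, and under Assumptions 2 and 3, the total loss of Whittle's strategy vanishes exactly when all lines are identical.

## 7 Conclusions

Under Assumptions 1–3, we determined the value of the bail-out dividend problem with a common bound up to a vanishing total error, and we attained it by a corrected index strategy.

The correction has a simple meaning. The process $\xi/\sqrt n$ is the fluctuation of the shadow price of payout capacity. If $\xi$ were a martingale, then (3.3) would give $\eta^{*k}=\xi$ for every $k$, and the ranking of the lines would be Whittle's. His rule therefore treats a change in this price as permanent. The correction uses the forecast of the price at the times when a withheld dividend will actually be paid.

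We have not obtained a rate of convergence, and $C^*$ is given by an operator formula rather than in closed form. The proof does not cover initial states far from the stationary one, or lines without a Gaussian part. For lines of bounded variation, the stationary density jumps at the threshold, so Lemma 5.3 would need a different form.
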